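\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\II}{\mathit{II}}
\newcommand{\IT}{\mathit{IT}}
\newcommand{\TO}{\mathit{TO}}
\newcommand{\OV}{\mathit{OV}}
\newcommand{\EQ}{\mathit{EQ}}
\newcommand{\WI}{\mathit{WI}}
\newcommand{\IS}{\mathit{IS}}
\newcommand{\CB}{\mathit{CB}}
\newcommand{\CO}{\mathit{CO}}
\newcommand{\IC}{\mathit{IC}}
\newcommand{\CV}{\mathit{CV}}
\newcommand{\Con}{\mathit{Con}}
\newcommand{\area}{\mathit{area}}

\title{\bf Core-Based Consistent Query Answering in Spatial Databases:\\
Extensions and Two Complexity Classifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
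\noindent A spatial database that violates its topological constraints can be repaired by shrinking geometries. An answer is consistent if it is supported by all the repairs that lose the least area. Rodr\'iguez, Bertossi and Caniup\'an proposed computing consistent answers on the \emph{core}, the geometric intersection of these repairs, for intersection queries and three kinds of constraints within a relation. We extend this method and study its limits, always for operator-free conjunctive queries that return the keys of their atoms. Under their \emph{IIntersects} and \emph{Equals} constraints, all such queries can be answered in polynomial time. For two-atom \emph{IIntersects} constraints that may span relations and carry thematic conditions, the core answers intersection range queries when the graph of constrained pairs of tuples is chordal, and \emph{IIntersects} joins when it is trivially perfect. Neither graph condition can be weakened. We then classify the data complexity of two families of two-atom constraints without thematic conditions: \emph{IIntersects} constraints between arbitrary relations, and constraints within a relation that use any of eleven topological predicates. The lower bounds use regions with several components. One of them shows that the third kind of constraint, \emph{Intersects}, previously stated to be tractable, is $\Delta_2^p$-hard.
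\end{abstract}

\section{Introduction}

Spatial data gathered from several sources seldom satisfy all the constraints of an application. Parcels overlap, for instance, or one object is stored twice. When the data cannot be corrected, one can still ask which answers would survive every minimal correction, or \emph{repair}. This is consistent query answering (CQA). There may be exponentially many repairs, so an efficient method must avoid listing them. A natural idea is to query the \emph{core}, in which each object keeps the points that it has in all minimal repairs. A small example shows what the core captures and what it misses.

\begin{example}\label{ex:intro}
Two land parcels have geometries $g_1=[0,2]\times[0,1]$ and $g_2=[1,3]\times[0,1]$, but the interiors of different parcels must be disjoint. There are two repairs, each giving the middle square to one parcel. In the core, the parcels are the two outer squares. A parcel meets a query window in both repairs exactly when its core does. However, the first parcel lies within $[0,1]^2$ in the core and in only one of the repairs. Also, the parcels intersect each other, along a segment, in both repairs, while their cores are disjoint. \qed
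\end{example}

CQA originates in the work of Arenas, Bertossi and Chomicki on relational databases \cite{ABC}. Conflict graphs were brought into the subject in \cite{AGG}. Lopatenko and Bertossi \cite{LB} used their maximum independent sets to show that ground atomic queries are $\mathrm{P}^{\mathrm{NP}[\log]}$-complete under denial constraints and cardinality repairs. Forbidden induced subgraphs of conflict graphs also govern the complexity of counting repairs under functional dependencies \cite{LKW}.

For spatial integrity constraints (SICs), Rodr\'iguez, Bertossi and Caniup\'an \cite{RBC08,RBC} introduced repairs obtained by shrinking one geometry against another, and minimized the lost area. Their main result \cite[Theorems 1 and 2, Section 5.2]{RBC} concerns SICs that forbid \emph{IIntersects} (intersection of interiors), \emph{Intersects} or \emph{Equals} between two tuples of one relation. It states that range and join queries with predicate \emph{IIntersects} or \emph{Intersects} are answered by the core, in polynomial time. The general complexity of the problem was left open there. To our knowledge, the journal version \cite{RBC13} adds an intractability result for the general problem and again treats a class of intersection constraints through the core. Its text was not available to us, and our comparisons and corrections refer to \cite{RBC}.

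The spatial problem is not just a relational problem repeated at every point of the plane. A single subtraction settles a conflict at all the points that two regions share, so the choices made at different points are tied together. Our results depend on when the pointwise optimal choices can be made simultaneously.

We keep the repair semantics of \cite{RBC}, as well as its assumptions that queries return keys and contain no geometric operators. Our contributions are as follows. (1) For two-atom \emph{IIntersects} constraints, with arbitrary relations and thematic conditions, the core is computable in polynomial time whenever the graph of constrained pairs of tuples is chordal. It then answers intersection range queries, and range queries with eight of the eleven predicates are tractable (Theorem~\ref{th:range}). It answers \emph{IIntersects} joins if the graph is trivially perfect (Theorem~\ref{th:join}). Both graph conditions are exact (Proposition~\ref{pr:sharp}). (2) Under the \emph{IIntersects} and \emph{Equals} constraints of \cite{RBC}, we answer conjunctive queries in polynomial time with any number of atoms, with self-joins, and with all eleven predicates (Theorem~\ref{th:cq}). (3) We classify all sets of two-atom \emph{IIntersects} constraints without thematic conditions as polynomial, coNP-complete or $\Delta_2^p$-complete, for each of three query classes (Theorem~\ref{th:sep}). (4) For constraints that forbid predicates between all pairs of tuples of a relation, we prove a dichotomy between polynomial time and $\Delta_2^p$-hardness that covers every combination of the eleven predicates (Theorem~\ref{th:int}).

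Two cases of the statements in \cite{RBC} need correction. Example~\ref{ex:intro} contradicts its Theorem 2 for \emph{Intersects} self-joins, and our Theorem~\ref{th:cq} gives the correct rule. For \emph{Intersects} constraints its Theorem 1 fails as well (Remark~\ref{re:it}), and by Theorem~\ref{th:int} no polynomial method exists unless $\mathrm{P}=\mathrm{NP}$.

Section~\ref{se:prel} fixes the data model. Sections~\ref{se:rep} and~\ref{se:cqa} describe repairs and consistent answers. Section~\ref{se:core} contains the algorithms and Section~\ref{se:hard} the two classifications. Section~\ref{se:concl} lists open problems.

\section{Preliminaries}\label{se:prel}

Each relation has one spatial attribute and some thematic attributes, which include a key. The geometry $g_p$ of a tuple $p$ is empty or is a \emph{region}, that is, a non-empty bounded subset of $\mathbb{R}^2$ equal to the closure of its interior. Input regions and the constant regions in queries (\emph{windows}) are finite unions of polygons with rational vertices written in binary. As in \cite{RBC}, they need not be connected. We write $g^\circ$ for the interior of $g$ and $g-h$ for the closure of $g\setminus h$. The set $\mathit{Buffer}(h,d)$ consists of the points within Euclidean distance $d$ of $h$, where $d>0$ is a fixed rational.

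The set $\mathcal{T}$ has eleven topological predicates. All are false if an argument is empty. On regions $g,h$, eight of them are defined by
\begin{center}
\begin{tabular}{ll@{\qquad}ll}
\emph{Intersects} ($\IT$): & $g\cap h\neq\emptyset$ & \emph{Equals} ($\EQ$): & $g\subseteq h$, $h\subseteq g$\\
\emph{IIntersects} ($\II$): & $g^\circ\cap h^\circ\neq\emptyset$ & \emph{Within} ($\WI$): & $g\subseteq h$\\
\emph{Touches} ($\TO$): & $\IT$ and not $\II$ & \emph{Inside} ($\IS$): & $g\subseteq h^\circ$\\
\emph{Overlaps} ($\OV$): & $\II$, $g\not\subseteq h$, $h\not\subseteq g$ & \emph{CoveredBy} ($\CB$): & $g\subseteq h$, $h\not\subseteq g$, $g\not\subseteq h^\circ$
\end{tabular}
\end{center}
and $\CO,\IC,\CV$ are the converses of $\WI,\IS,\CB$. In \cite{RBC} the predicates are tabulated by intersections of boundaries and interiors, following \cite{EF}. Our formulas agree with that table on topological discs. For general regions, where the table is not exhaustive, they give the usual reading of the relations of \cite{RCC}.

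\begin{definition}
In this paper a \emph{SIC} is a sentence
\[
\overline{\forall}\,\neg\bigl(R(\bar x;s)\wedge R'(\bar y;t)\wedge\varphi(\bar x,\bar y)\wedge T(s,t)\bigr),\qquad T\in\mathcal{T},
\]
where $\varphi$ is a quantifier-free condition built from comparisons of thematic values. If $R=R'$, then $\varphi$ requires the two keys to differ. The SIC is \emph{plain} if $\varphi$ requires nothing else. It is \emph{internal} if it is plain and $R=R'$. \qed
\end{definition}

The core theorems of \cite{RBC} concern internal SICs with $T\in\{\II,\IT,\EQ\}$.

Fix a finite set $\Psi$ of SICs and an instance $D$. For distinct tuples $p,q$, let $F(p,q)$ be the set of predicates that $\Psi$ forbids on $(g_p,g_q)$. Whenever a SIC puts $T$ in $F(p,q)$, we also put its converse in $F(q,p)$. The \emph{exclusion graph} $G_D$ has the tuples as vertices, with $p,q$ adjacent if $F(p,q)\neq\emptyset$. It does not depend on the geometries. We call $D$ \emph{separating} if every non-empty $F(p,q)$ contains $\II$ and contains neither $\TO$ nor $\IT$. Every predicate other than $\TO$ and $\IT$ implies $\II$. Hence a separating instance is consistent exactly when adjacent tuples have disjoint interiors.

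We write $P_k$ and $C_k$ for the path and the cycle on $k$ vertices, and $N[x]$ for the closed neighbourhood of $x$. For a vertex set $S$, $\alpha(S)$ is the size of a maximum independent subset of $S$. A graph is \emph{chordal} if it has no induced $C_k$ with $k\geq4$. It is \emph{trivially perfect} if it has no induced $P_4$ or $C_4$, and such a graph is chordal. A \emph{perfect elimination ordering} (PEO) is a vertex ordering in which the later neighbours of each vertex form a clique. The \emph{greedy subset} of $S$ along an ordering is obtained by scanning $S$ and selecting each vertex that has no previously selected neighbour. We use the following classical facts.

\begin{lemma}[\cite{Dirac,RTL,Gavril}]\label{le:chordal}
Let $G$ be chordal.
(a) For every clique $K$, some PEO ends with the vertices of $K$, in any prescribed order.
(b) For every vertex $x$, some PEO lists the vertices outside $N[x]$ first.
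(c) Along any PEO, the greedy subset of any vertex set $S$ has size $\alpha(S)$.
The orderings in (a) and (b) can be found in polynomial time.
\end{lemma}

Part (a) follows from Dirac's theorem that a chordal graph is complete or has two non-adjacent vertices whose neighbourhoods are cliques. For (b), reverse a lexicographic breadth-first search from $x$. Part (c) is Gavril's algorithm.

\section{The Repair Semantics}\label{se:rep}

The next definition restates \cite[Definitions 6--8]{RBC} for our SICs.

\begin{definition}
Suppose that $p,q$ currently have geometries $g,h$ and that $T(g,h)$ holds for some $T\in F(p,q)$. In the \emph{step} ``$p$ \emph{yields} to $q$ by $T$'', the geometry of $p$ becomes
\[
\begin{array}{ll}
g-\mathit{Buffer}(h,d) & \text{if } T\in\{\TO,\IT\},\\
g-(g-h) & \text{if } T\in\{\OV,\IC,\CV\} \text{ and } \area(g\cap h)>\area(g\setminus h),\\
g-h & \text{otherwise.}
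\end{array}
\]
A \emph{repair} of $D$ is a consistent instance reached from $D$ by finitely many steps. It is \emph{minimal} if the sum of the areas of its geometries is the largest among all repairs. \qed
\end{definition}

Suppose that neither $\TO$ nor $\IT$ is forbidden. For a non-empty set $S$ of tuples, let $[S]$ be the closure of
$\bigcap_{p\in S}g_p^\circ\setminus\bigcup_{q\notin S}g_q$.
The non-empty sets $[S]$ are the \emph{cells} of $D$. They have disjoint interiors and are unions of faces of the arrangement of the lines through the input edges. There are therefore polynomially many, and they and their areas are computable in polynomial time.

Every geometry reached by steps is a union of cells, and we say that its tuple \emph{owns} these cells. Initially the owners of $[S]$ are the members of $S$. Each step takes at least one cell from the yielding tuple, so sequences of steps have polynomial length. When $p$ yields to $q$ by $\II$, it loses exactly the cells that both own. Such a step never removes the last owner of a cell, and no further step between $p$ and $q$ is possible after it. When we prescribe a step by $\II$ between tuples that share no cell, it is to be skipped.

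For a separating instance $D$ and an ordering $\pi$ of its tuples, let $D^\pi$ be obtained by scanning $\pi$ and letting each tuple yield by $\II$ to all its earlier neighbours.

\begin{lemma}\label{le:order}
Let $D$ be separating. Then $D^\pi$ is a repair, and in it the owners of each cell $[S]$ form the greedy subset of $S$ along $\pi$. If $G_D$ is chordal, a repair is minimal if and only if the owners of every cell $[S]$ form a maximum independent subset of $S$. In particular, $D^\pi$ is minimal for every PEO $\pi$.
\end{lemma}

\begin{proof}
A tuple of $S$ keeps $[S]$ exactly when no earlier neighbour has kept it. This is the greedy rule, and it gives independent sets of owners, so $D^\pi$ is consistent. In any repair the owners of $[S]$ form an independent subset of $S$. The total area is thus at most $\sum_{[S]}\alpha(S)\area([S])$, with equality exactly when every cell $[S]$ has $\alpha(S)$ owners. By Lemma~\ref{le:chordal}(c), a PEO attains this bound.
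\end{proof}

\section{Consistent Query Answers}\label{se:cqa}

We consider conjunctive queries
\[
Q:\ \exists\bar y\,\bigl(R_1(\bar x_1;s_1)\wedge\dots\wedge R_m(\bar x_m;s_m)\wedge\psi\bigr).
\]
The $s_i$ are distinct variables, and $\psi$ is a conjunction of thematic comparisons and of $\mathcal{T}$-atoms over the $s_i$ and windows. The query is \emph{keyed} if its free variables include the key of each relational atom. A \emph{range query} is a keyed query with $m=1$ and $\psi=T(s_1,w)$. It is \emph{basic} if $T\in\{\II,\IT\}$. A \emph{$T$-join} is a keyed query with $m=2$ and $\psi=T(s_1,s_2)$.

\begin{definition}
The \emph{versions} of a tuple $p$ are its geometries in the minimal repairs. Their intersection is the \emph{core} $g_p^*$, and their union is the \emph{hull} $\hat g_p$. The instance $D^*$ gives each tuple its core. An atom $T(p,q)$ or $T(p,w)$ is \emph{certain} if it holds for the geometries of its tuples in every minimal repair. \qed
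\end{definition}

In a keyed query, values for the free thematic variables select at most one tuple for each relational atom, and the selection is the same in all repairs. So \cite[Definition 9]{RBC} takes the following form. The values give a \emph{consistent answer} if the selected tuples exist, satisfy the thematic part of $Q$, and make every topological atom of $Q$ certain. The geometries returned are the cores of these tuples. We write $\Con(Q,D,\Psi)$ for the set of consistent answers.

In the associated decision problem, $Q$ and $\Psi$ are fixed. The input is $D$ together with thematic values, and the question is whether these values give a consistent answer. Recall that $\Delta_2^p=\mathrm{P}^{\mathrm{NP}}$.

\begin{lemma}\label{le:upper}
If $Q$ is keyed and $\Psi$ uses neither $\TO$ nor $\IT$, the decision problem is in $\Delta_2^p$. On separating instances with a chordal exclusion graph it is in $\mathrm{coNP}$.
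\end{lemma}

\begin{proof}
A sequence of steps is a polynomial certificate for a repair. After multiplication by a common denominator, the areas of the cells are integers of polynomial length. Binary search with an NP oracle finds the largest area of a repair. One more call asks whether a repair of this area falsifies one of the atoms. In the chordal case Lemma~\ref{le:order} gives the largest area, and only the last call is needed.
\end{proof}

\section{Core-Based CQA}\label{se:core}

\subsection{Properties of the Core}

The idea of proving a core theorem by exhibiting a least version of each geometry comes from \cite[Lemma 2]{RBC}. Elimination orderings provide such versions for every chordal exclusion graph.

\begin{theorem}\label{th:range}
Let $D$ be separating, let $G_D$ be chordal, and let $x$ be a tuple.
\begin{itemize}
\item[(a)] The core $g_x^*$ is itself a version of $x$. It is the union of the cells $[S]$ such that $x$ belongs to every maximum independent subset of $S$.
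\item[(b)] The hull $\hat g_x$ is the union of the cells $[S]$ such that $x$ belongs to some maximum independent subset of $S$.
\item[(c)] For $T\in\{\II,\IT,\CO,\IC\}$, the atom $T(x,w)$ is certain if and only if $T(g_x^*,w)$ holds. Thus $\Con(Q,D,\Psi)=Q(D^*)$ for range queries with these predicates.
\item[(d)] For $T\in\{\WI,\IS,\EQ,\TO\}$, it is certain if and only if both $T(g_x^*,w)$ and $T(\hat g_x,w)$ hold.
\end{itemize}
Cores, hulls, and the consistent answers to these range queries are computable in polynomial time.
\end{theorem}

\begin{proof}
(a) Take a PEO $\pi$ ending in $x$, and a cell $[S]$ with $x\in S$. The greedy scan selects $\alpha(S\setminus\{x\})$ vertices before it reaches $x$, and $\alpha(S)$ vertices in all. So $x$ owns $[S]$ in $D^\pi$ if and only if $\alpha(S)>\alpha(S\setminus\{x\})$, that is, if and only if $x$ lies in every maximum independent subset of $S$. In that case $x$ owns $[S]$ in every minimal repair, by Lemma~\ref{le:order}. The version of $x$ in $D^\pi$ is therefore contained in all the others, and it equals $g_x^*$.

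(b) One inclusion follows from Lemma~\ref{le:order}. For the other, let $x$ lie in a maximum independent subset of $S$, so that $\alpha(S\setminus N[x])=\alpha(S)-1$. Take a PEO that lists the vertices outside $N[x]$ first. On this initial segment, the greedy scan of $S$ selects a set $I$ of size $\alpha(S)-1$. Let $K$ be the set of vertices of $S\cap N[x]$ with no neighbour in $I$. Then $x\in K$. Also, $K$ is a clique, since two non-adjacent members would extend $I$ to an independent set of size $\alpha(S)+1$.

Replace the final segment by a PEO of the subgraph on $N[x]$ that ends with $K$ and lists $x$ first within $K$. The result is again a PEO of $G_D$. Along it, the scan selects $I$, rejects $(S\cap N[x])\setminus K$, and selects $x$. So $x$ owns $[S]$ in a minimal repair.

(c) These four conditions are preserved when the first argument grows, and $g_x^*$ is the least version.

(d) Write $T(g,w)$ as $U(g)\wedge L(g)$, where $(U,L)$ is, respectively,
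\[
(g\neq\emptyset,\ g\subseteq w),\quad (g\neq\emptyset,\ g\subseteq w^\circ),\quad (w\subseteq g,\ g\subseteq w),\quad (g\cap w\neq\emptyset,\ g\cap w^\circ=\emptyset).
\]
The condition $U$ is preserved under growth, and $L$ holds for a union exactly when it holds for each member. Hence the atom is certain if and only if $U(g_x^*)$ and $L(\hat g_x)$ hold. These two conditions imply $U(\hat g_x)$ and $L(g_x^*)$.

Finally, the tests in (a) and (b) compare $\alpha(S)$ with $\alpha(S\setminus\{x\})$ and $\alpha(S\setminus N[x])$. Lemma~\ref{le:chordal}(c) computes these numbers.
\end{proof}

\begin{example}
Let each parcel carry a validity interval, and forbid $\II$ between two parcels only when their intervals meet. The exclusion graph is an interval graph, hence chordal, so Theorem~\ref{th:range} applies to every instance. The core is no longer obtained by subtracting all conflicting geometries. If one square is claimed by three parcels for the periods $[1,2]$, $[3,4]$ and $[1,4]$, the first two keep it in every minimal repair. \qed
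\end{example}

The least versions of two tuples need not occur in the same repair, so joins require a stronger hypothesis.

\begin{theorem}\label{th:join}
If $D$ is separating and $G_D$ is trivially perfect, then $\Con(Q,D,\Psi)=Q(D^*)$ for every $\II$-join $Q$.
\end{theorem}

\begin{proof}
If $\II(g_x^*,g_y^*)$ holds, then $\II(x,y)$ is certain by monotonicity. Conversely, let $\II(x,y)$ be certain. If $x=y$, apply Theorem~\ref{th:range}(a). Otherwise $x$ and $y$ are non-adjacent. Let $K$ be the set of their common neighbours. It is a clique, because there is no induced $C_4$. The vertices $x,y$ lie in different components of $G_D-K$, because a shortest path between them there would contain an induced $P_4$.

Adjacent vertices have nested closed neighbourhoods, since otherwise they and one exclusive neighbour of each would induce $P_4$ or $C_4$. Let $s\in K$ be adjacent to $v\notin K$. The inclusion $N[s]\subseteq N[v]$ would give $x,y\in N[v]$ and hence $v\in K$. Therefore
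\begin{equation}\label{eq:nest}
N[v]\subseteq N[s].
\end{equation}

List the components of $G_D-K$ one after another, each in a PEO, with $x$ and $y$ last in their components. Put $K$ at the end. By (\ref{eq:nest}), this ordering $\pi$ is a PEO of $G_D$. As the atom is certain, $x$ and $y$ both own some cell $[S]$ in $D^\pi$.

No maximum independent subset of $S$ contains a vertex $s\in K$, because by (\ref{eq:nest}) we could replace $s$ by both $x$ and $y$. So each such subset is a union of maximum independent subsets of the sets $S\cap X$, where $X$ ranges over the components of $G_D-K$. The greedy scan treats these components independently, and it selected $x$ and $y$, each last in its component. As in the proof of Theorem~\ref{th:range}(a), both lie in every maximum independent subset of $S$. Thus $[S]\subseteq g_x^*\cap g_y^*$.
\end{proof}

\subsection{Computing Answers to Conjunctive Queries}

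Call $D$ a \emph{block instance} if its tuples are partitioned into blocks such that $F(p,q)=\emptyset$ between blocks, and each block has one of two types. In a \emph{separating block}, every $F(p,q)$ contains $\II$ and contains neither $\TO$ nor $\IT$. In an \emph{equality block}, every $F(p,q)$ is $\{\EQ\}$. Under internal $\II$ and $\EQ$ constraints, every instance is a block instance.

The \emph{rivals} of $p$ are the other tuples of its block. In an equality block we count only those with the same geometry as $p$. Let $B(p)$ be the set of rivals, and for $q\in B(p)$ put
\[
g_p^{\,q}=g_p-\textstyle\bigcup_{r\in B(p)\setminus\{q\}}g_r .
\]

\begin{theorem}\label{th:cq}
Let $D$ be a block instance. Then $g_p^*=g_p-\bigcup_{r\in B(p)}g_r$, and for every $T\in\mathcal{T}$:
\begin{itemize}
\item[(a)] $T(p,w)$ is certain if and only if $T(g_p^*,w)$ and $T(g_p,w)$ hold.
\item[(b)] If $p\neq q$ are not rivals, $T(p,q)$ is certain if and only if $T$ holds on all pairs in $\{g_p^*,g_p\}\times\{g_q^*,g_q\}$.
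\item[(c)] If $p,q$ are rivals, $T(p,q)$ is certain if and only if $T(g_p^{\,q},g_q^*)$ and $T(g_p^*,g_q^{\,p})$ hold.
\item[(d)] $T(p,p)$ is certain if and only if $T(g_p^*,g_p^*)$ holds.
\end{itemize}
Consequently, for every fixed keyed query $Q$, the set $\Con(Q,D,\Psi)$ is computable in polynomial time on block instances.
\end{theorem}

\begin{proof}
In an equality block every step empties a geometry, so tuples with different geometries never conflict. Among tuples with one common geometry, forbidding $\EQ$ gives the same steps and repairs as forbidding $\II$. After splitting equality blocks by geometry, we may therefore assume that all blocks are separating.

Steps in different blocks do not interact, and area is additive. So a minimal repair is an arbitrary combination of minimal repairs of the blocks. Consider one block on its own, with its own cells. Its graph is complete, so every ordering is a PEO, and in a minimal repair every cell has exactly one owner. Theorem~\ref{th:range}(a) gives the formula for $g_p^*$. Listing $p$ last or first shows that $g_p^*$ and $g_p$ are versions. All versions lie between these two.

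This proves necessity in (a), (b) and (d). For sufficiency, fix one argument of $T$. The definition of $T$ is then a conjunction of conditions on the other argument, each preserved either under growth or under shrinking. This includes non-emptiness. So if $T$ holds at $g$ and at $g''$, and $g\subseteq g'\subseteq g''$, it holds at $g'$. One application gives (a), and an application in each argument gives (b). For (d), the truth of $T(g,g)$ depends only on whether $g$ is empty, and it is false if so.

In (c), the interiors of $p$ and $q$ are disjoint in every repair. There $\TO(p,q)$ is equivalent to $\IT(p,q)$, and all other predicates are false. Let $c$ be the cell of the block with initial owners exactly $p$ and $q$, or $\emptyset$ if there is none. Then $g_p^{\,q}=g_p^*\cup c$ and $g_q^{\,p}=g_q^*\cup c$. Orderings ending in $p,q$ and in $q,p$ produce the two pairs in (c), which proves necessity. Every minimal repair gives $c$ to $p$ or to $q$, so its pair of geometries contains one of these two pairs componentwise. Monotonicity of $\IT$ proves sufficiency.

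To answer $Q$, enumerate the at most $|D|^m$ choices of tuples, check the thematic conditions, and apply (a)--(d) to each topological atom. An atom $T(w,p)$ is handled through the converse of $T$.
\end{proof}

The formula for the core here is the one in \cite[Section 5.2]{RBC}. Like the SQL views given there, the tests (a)--(d) need only union, difference and topological predicates.

\begin{example}[Example~\ref{ex:intro} continued]
By (a), the first parcel is not certainly within $[0,1]^2$, because $g_1$ is not. By (c), the parcels certainly touch, because $g_1$ touches $g_2^*$ and $g_1^*$ touches $g_2$. \qed
\end{example}

\section{The Complexity of CQA}\label{se:hard}

All our $\Delta_2^p$ lower bounds start from the following standard consequence of Krentel's work.

\begin{lemma}\label{le:vc}
The following problem is $\Delta_2^p$-hard. The input is a graph $\Gamma=(V,E)$, a vertex $z$, and positive integer vertex weights $\omega$ in binary, such that the vertex cover $C^*$ of least weight is unique. The question is whether $z\notin C^*$.
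\end{lemma}

\begin{proof}
It is $\Delta_2^p$-complete to decide whether a formula $\phi(x_1,\dots,x_n)$ is satisfiable with $x_n$ true in its lexicographically greatest model \cite{Krentel}. Replace $\phi$ by $(x_0\wedge\phi)\vee(\neg x_0\wedge\neg x_n)$, with $x_0$ most significant. Convert this to CNF with auxiliary variables, which are made least significant. The result is satisfiable and gives the same answer for $x_n$.

Now use the usual reduction to vertex cover \cite{GJ}. Take an edge between the two literals of each variable and a clique on the literal occurrences of each clause. Join each occurrence to its literal. The covers of minimum cardinality contain one literal per variable, and the assignments so obtained are exactly the models. Number the vertices $v_1,\dots,v_N$, beginning with the negative literals in order of significance, and put $\omega(v_i)=2^N+2^{N-i}$. Distinct sets have distinct weights. The lightest cover has minimum cardinality and represents the greatest model. Take $z=\neg x_n$.
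\end{proof}

Put $\Omega=\omega(V)$. We usually describe an instance by listing its cells with their owners and integer areas, the default area being $1$. Unless stated otherwise, the cells are rectangles of height $1$, placed in a row with gaps of width $1$. One \emph{designated} cell has its lower left corner at the origin. A tuple then satisfies $\II$, or $\IT$, with the fixed window $w_0=[\frac14,\frac34]^2$ exactly when it owns that cell.

\subsection{Constraints between Relations}

Let $\Psi$ consist of plain $\II$ constraints. Adjacency of distinct tuples now depends only on their relations. Let $H_\Psi$ be the exclusion graph of an instance with two tuples in each relation.

\begin{theorem}\label{th:sep}
For every finite set $\Psi$ of plain $\II$ constraints, the data complexity of CQA is as follows.
\begin{center}\normalfont
\begin{tabular}{|l|ccc|}\hline
$H_\Psi$ & basic range queries & $\II$-joins & keyed queries\\\hline
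no induced $P_3$ & P & P & P\\
trivially perfect, with an induced $P_3$ & P & P & coNP\\
chordal, with an induced $P_4$ & P & coNP & coNP\\
not chordal & $\Delta_2^p$ & $\Delta_2^p$ & $\Delta_2^p$\\\hline
\end{tabular}
\end{center}
In each entry, every query of the class has its decision problem in the class shown. For the entries $\mathrm{coNP}$ and $\Delta_2^p$, some query of the class has a complete decision problem.
\end{theorem}

\begin{proof}
An induced path, or an induced cycle of length at least four, has at most two tuples from any relation. Indeed, three such tuples would form a triangle or have a common neighbour on it. So every such subgraph of $G_D$ also occurs in $H_\Psi$. A graph without an induced $P_3$ is a disjoint union of cliques. The upper bounds now follow from Theorems~\ref{th:range}--\ref{th:cq} and Lemma~\ref{le:upper}. Three constructions give the lower bounds.

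\medskip\noindent\emph{(A) $H_\Psi$ is not chordal.}
Let $R_0,\dots,R_{k-1}$, with $k\geq4$, be the relations along an induced cycle. They need not be distinct. We adapt Karp's reduction from vertex cover to feedback arc set \cite{Karp}.

Given an input of Lemma~\ref{le:vc}, build a digraph of tuples. For each $u\in V$, take a path $a_u\to b_u\to c_u$ of tuples in $R_0,R_1,R_2$. For each of the two orientations $(u,v)$ of each edge, take a \emph{connector}: a directed path from $c_u$ to $a_v$ through new tuples in $R_3,\dots,R_{k-1}$. Each directed path $p\to q\to r$ in this digraph gets a cell with owners $p,q,r$. These owners induce a $P_3$ in $G_D$ with \emph{centre} $q$. The cell of $a_u,b_u,c_u$ is called the cell of $u$ and has area $\omega(u)$. Every other cell has area $\Omega+1$.

In a repair, a cell is owned either by its two ends or by a single tuple. In the second case we call it \emph{spoiled}. Minimal repairs minimize the spoiled area. We claim:
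\begin{quote}
$(*)$ Along any directed cycle, every repair spoils the cell of some three consecutive tuples.
\end{quote}
Consider the first step that removes an owner from one of the cells of the cycle. In it, a tuple $p$ yields to a tuple $q$ next to it on the cycle. The cell of the cycle centred at $q$ still has its three owners. Its end $p$ loses it in this step, so it is spoiled. This proves $(*)$.

The two connectors of an edge $uv$ close a directed cycle through the paths of $u$ and $v$. By $(*)$, if the spoiled area is at most $\Omega$, the vertices whose cells are spoiled form a vertex cover. Conversely, given a cover $C$, process the arcs in the following order, each connector from beginning to end:
\begin{enumerate}
\item the arcs $b_u\to c_u$ for $u\in C$, and then the connectors leaving these $c_u$;
\item the arcs $a_v\to b_v$ and then $b_v\to c_v$ for $v\notin C$, and then the connectors leaving these $c_v$;
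\item the arcs $a_u\to b_u$ for $u\in C$.
\end{enumerate}
At an arc $p\to q$, let $q$ yield to $p$. This produces a repair. A connector entering $a_v$ with $v\notin C$ comes from a vertex of $C$. Hence $p\to q$ precedes $q\to r$ for every cell except those of the vertices of $C$. All these other cells keep both ends, while $c_u$ loses the cell of $u$ for $u\in C$.

Thus minimal repairs spoil exactly the cells of $C^*$. Designate the cell of $z$, which is the only cell common to $a_z$ and $c_z$. Each of $\II(c_z,w_0)$, $\IT(c_z,w_0)$ and $\II(a_z,c_z)$ is certain if and only if $z\notin C^*$.

\medskip
From now on $H_\Psi$ is chordal. Call a relation \emph{exclusive} if its tuples are adjacent to each other. The centre of an induced $P_3$ belongs to an exclusive relation. Otherwise the second tuple of its relation would complete an induced $C_4$. In the formulas below, clauses are distinct, non-empty, and free of complementary literals.

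\medskip\noindent\emph{(B) $H_\Psi$ has an induced path $x,b,c,y$.}
Satisfiability is NP-complete for CNF formulas in which each clause is entirely positive or entirely negative \cite{GJ}. Take the tuples $x,y$, and for each variable $i$ take tuples $b_i,c_i$ in the relations of $b,c$. Variable $i$ has two cells, with owners $\{x,b_i,c_i\}$ and $\{b_i,c_i,y\}$. A positive clause has a cell owned by $x$, $y$ and the $b_i$ of its variables. A negative clause has a cell owned by $x$, $y$ and the $c_i$ of its variables. All these sets have $\alpha=2$. We show that the formula is satisfiable if and only if $\II(x,y)$ is not certain.

Suppose that $x,y$ share no cell in some minimal repair, and fix a sequence of steps leading to it. By Lemma~\ref{le:order}, the cells of $i$ end with owners $\{x,c_i\}$ and $\{b_i,y\}$. The first step affecting either cell must therefore be ``$b_i$ yields to $x$'' or ``$c_i$ yields to $y$''. Two tuples meet in at most one step, so the steps ``$x$ yields to $b_i$'' and ``$y$ yields to $c_i$'' cannot both occur. Make $i$ true exactly when $x$ yields to $b_i$. In the cell of a positive clause $y$ has no neighbour, so $x$ must lose this cell to some $b_i$, and this $i$ is true. Likewise $y$ loses the cell of a negative clause to some $c_i$, and this $i$ is false. The formula is satisfied.

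Conversely, take a model. For each true $i$, let $c_i$ yield to $y$, then $b_i$ to $c_i$, then $x$ to $b_i$. For each false $i$, let $b_i$ yield to $x$, then $c_i$ to $b_i$, then $y$ to $c_i$. Finally resolve the conflicts among the $b_i$ and among the $c_i$, which affect only clause cells. The variable cells have two owners each. Each positive clause cell is owned by $y$ and one $b_i$, and each negative one by $x$ and one $c_i$. This repair is minimal, and $x,y$ share no cell in it.

\medskip\noindent\emph{(C) $H_\Psi$ has an induced path $a,x,t$.}
Given a CNF formula, take the tuple $x$, a tuple for each literal, and one or two \emph{guards}. If the relation of one end, say $t$, is not exclusive, put two guards in it and put the literals in the relation of $x$. Otherwise put the literals in the relation of $a$, and let $t$ be the only guard. In both cases $x$ and the literals form a clique, and $x$ is adjacent to each guard.

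There is a \emph{protected} cell with owners $\{x,u,\neg u\}$ for each variable $u$, and one with owners $\{x,t'\}$ for each guard $t'$. Draw them as vertical strips filling $[0,1]^2$. The rest of $[-2,3]^2$ belongs to $x$ alone. Each clause has a cell disjoint from this square, owned by $x$, the guards and the literals of the clause. Its owners have $\alpha=2$, and $x$ is adjacent to all the others. So $x$ loses every clause cell in every minimal repair. We claim that $x$ keeps all protected cells in some minimal repair if and only if the formula is satisfiable.

Suppose that $x$ keeps them. It never yields to a guard, since it would lose the protected cell that they share. So it loses each clause cell by yielding to a literal of that clause. If $x$ yields to a literal $\ell$, then $\ell$ must already have lost its protected cell. It did not lose it to $x$, as two tuples meet only once, so it yielded to its complement. This cannot happen for two complementary literals. Hence the literals to which $x$ yields extend to a model.

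Conversely, take a model. Let each true literal yield to its complement, and then let $x$ yield to all true literals. Next let the false literals and the guards yield to $x$. Now $x$ is the only owner of each protected cell, and each clause cell has lost exactly the owner $x$. Complete the repair along a PEO, as in Lemma~\ref{le:order}. This does not change $x$ and leaves two owners in each clause cell, so the repair is minimal. The claim follows.

In a minimal repair, each of the atoms
\[
\OV\bigl(x,[0,1]\times[-1,1]\bigr),\qquad \CB\bigl(x,[-2,3]^2\bigr),\qquad \CV\bigl(x,[0,1]\times[-1,0]\bigr)
\]
holds exactly when $x$ lacks some protected cell. Each is therefore certain if and only if the formula is unsatisfiable.
\end{proof}

Construction (C) shows that none of the three predicates omitted from Theorem~\ref{th:range} can be added to its tractability statement, unless $\mathrm{P}=\mathrm{NP}$. The graph hypotheses of the two core theorems are exact without any complexity assumption.

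\begin{proposition}\label{pr:sharp}
Let $\Psi$ consist of $\II$ constraints, and fix the thematic part of $D$. If $G_D$ is not chordal, there are geometries and a basic range query $Q$ with $\Con(Q,D,\Psi)\neq Q(D^*)$. If $G_D$ is not trivially perfect, the same holds with an $\II$-join $Q$.
\end{proposition}

\begin{proof}
We work on an induced subgraph. Every other tuple gets a distant square of its own and takes part in no step.

On an induced cycle $p_0,\dots,p_{k-1}$ with $k\geq4$, give a unit cell to each three consecutive tuples. By the proof of $(*)$, every repair spoils a cell. Let $p_1$ yield to $p_0$, then $p_2$ to $p_1$, and so on around the cycle. This spoils only the cell centred at $p_0$, and $p_1$ loses that cell. By symmetry, another repair spoils only the cell centred at $p_2$, and $p_1$ loses that one. So minimal repairs spoil exactly one cell, and the core of $p_1$ misses both of these cells. Yet in every minimal repair one of the two is unspoiled and is owned by $p_1$. A window that contains these two cells and meets no other proves the first assertion.

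If $k=4$, these are exactly the cells common to $p_1$ and $p_3$. Then $\II(p_1,p_3)$ is certain but false in the core. On an induced $P_4$, use construction (B) for the formula $u\wedge\neg u$, which needs only four tuples. The atom $\II(x,y)$ is certain. By Theorem~\ref{th:range}(a), applied to these four tuples, $g_x^*$ omits the positive clause cell and $g_y^*$ omits the negative one. So the two cores are disjoint.
\end{proof}

\subsection{Constraints within a Relation}

Let $\Psi$ consist of internal SICs, and let $F_R$ be the set of predicates forbidden within $R$, closed under converses. Even a logically redundant SIC allows additional steps, so every combination must be considered. Call $R$ \emph{tame} if
\[
F_R\subseteq\{\EQ\}\qquad\text{or}\qquad \II\in F_R\subseteq\mathcal{T}\setminus\{\TO,\IT\}.
\]

\begin{theorem}\label{th:int}
Let $\Psi$ be a finite set of internal SICs. If every relation is tame, the consistent answers to every fixed keyed query are computable in polynomial time. Otherwise, the decision problem for some basic range query is $\Delta_2^p$-hard. It is $\Delta_2^p$-complete if $\Psi$ uses neither $\TO$ nor $\IT$.
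\end{theorem}

\begin{proof}
If all relations are tame, every instance is a block instance and Theorem~\ref{th:cq} applies. Membership in $\Delta_2^p$ is Lemma~\ref{le:upper}. Now let $R$ not be tame, and write $F=F_R$. We reduce from Lemma~\ref{le:vc}, using only tuples of $R$. The following three cases are exhaustive.

\medskip\noindent\emph{Case 1: $F$ contains $\TO$ or $\IT$.}
By scaling, assume $d<1$. The same instance works for every such $d$, however small. There is a tuple $f$ and a tuple for each $u\in V$. Each geometry is a union of weighted triangles, called \emph{tips}, whose apexes are points called \emph{junctions}. Junctions are at distance at least $4$ from each other.
\begin{itemize}
\item Each vertex $u$ has a junction, with a tip of $f$ of weight $\omega(u)+1$ and a tip of $u$ of weight $1$.
\item Each edge $uv$ has a junction, with a tip of $f$ of weight $1$ and tips of $u$ and $v$ of weight $\Omega+2$ each.
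\end{itemize}
Let $Z$ be the total weight and put $\eta=1/(10Z^2)$. A tip of weight $m$ is isosceles, with height $1$ and half-base $\eta m$. The tips at one junction have different axes, chosen from $(1,0)$ and $(-\frac35,\pm\frac45)$. All vertices are rational. The axes are more than $106^\circ$ apart, and the half-angles are below $6^\circ$. Hence points $a,b$ in different tips at a junction $o$ satisfy
\begin{equation}\label{eq:obtuse}
|a-b|^2\geq|a-o|^2+|b-o|^2 .
\end{equation}
Tips at different junctions are more than $1$ apart.

The interiors of the geometries are disjoint, so only $\TO$ and $\IT$ can hold between tuples, and they hold together. To \emph{blunt} a tip is to remove its points at distance less than $d$ from the apex. By (\ref{eq:obtuse}), the buffer of a whole tip meets another tip at the same junction $o$ in exactly its points within distance $d$ of $o$. The buffer of a blunted tip meets another tip in at most $o$, which has no effect after taking the closure. By induction, all tips stay whole or blunted. Two tuples conflict exactly when both have whole tips at some junction. The step ``$p$ yields to $q$'' blunts $p$ at all such junctions. In particular, two tuples meet in at most one step, and a repair leaves exactly one whole tip at each junction.

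Blunting a tip of weight $m$ costs area $d^2\arctan(\eta m)$. We have $t-t^3/3\leq\arctan t\leq t$ for $t\geq0$, and $\eta^2Z^3/3<\frac12$. So blunting tips of total weight $m$ costs between $d^2\eta(m-\frac12)$ and $d^2\eta m$. As weights are integers, a minimal repair maximizes the weight of the whole tips.

For a repair, let $C$ be the set of vertices at whose junctions $f$ is blunted. These are exactly the vertices to which $f$ has yielded. Let $j$ be the number of edge junctions at which $f$ is whole. The whole tips have weight
\[
(\Omega+2)|E|+|V|+\Omega-\omega(C)-(\Omega+1)j .
\]
If $C$ is not a cover, then $j\geq1$. Every cover $C$ occurs with $j=0$: let $f$ yield to the members of $C$, let the other vertices yield to $f$, and resolve the remaining conflicts arbitrarily. So $C=C^*$ in every minimal repair.

Put the junction of $z$ at the origin, leaving the axis $(1,0)$ unused there. Let $w$ be the triangle with vertices $(0,0)$ and $(1,\pm\frac1{10})$. It meets $f$ exactly when the tip of $f$ at the origin is whole. Thus $\IT(f,w)$ is certain if and only if $z\notin C^*$.

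\medskip\noindent\emph{Case 2: $F$ contains none of $\TO,\IT,\II,\OV$, but contains $\WI$, $\IS$ or $\CB$.}
Take \emph{small} tuples $u^+,u^-$ for $u\in V$ and $e$ for $e\in E$. There is a unit cell for each pair $\{u^+,u^-\}$, and one for each pair $\{u^+,e\}$ with $u\in e$. Put $k=|V|+1$. Give each small tuple one further cell, shared with no other small tuple, so that the areas of $u^-$, $u^+$ and $e$ become $k$, $k+\omega(u)$ and $k|V|+\Omega+1$. Designate the further cell of $z^+$.

One more tuple $f$ owns all these cells, and also extra space whose area exceeds their total area. If $\IS\in F$, its geometry is a rectangle containing all the cells in its interior. Otherwise the extra space is a separate rectangle.

As long as each small tuple is intact or empty, none is within another, and $f$ is within none. The conflicts are then exactly those between $f$ and the intact small tuples contained in it. Indeed, such a containment satisfies $\IS$ in the first layout, and both $\CB$ and $\WI$ in the second. A step either empties the small tuple or subtracts it from $f$, since the extra space excludes the operation $g-(g-h)$. This description therefore persists. In both kinds of step we say that the small tuple is \emph{paid}. It is paid at most once, and the lost area is the total area of the paid tuples. In a repair, every unpaid small tuple has a cell initially shared with a paid one, for otherwise it would still be contained in $f$.

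Given a cover $C$, subtract from $f$ the pairwise disjoint tuples $u^+$ for $u\in C$ and $u^-$ for $u\notin C$. This gives a repair that loses $k|V|+\omega(C)$. So no minimal repair pays a tuple $e$. A minimal repair thus pays some $u^+$ on each edge. By considering $u^-$, it also pays at least one of $u^+,u^-$ for each $u$. The set $C=\{u:u^+\text{ is paid}\}$ is a cover, and the loss is at least $k|V|+\omega(C)$. Hence $C=C^*$, and the repair constructed from $C^*$ is minimal. Therefore $\IT(f,w_0)$ is certain if and only if $z\notin C^*$.

\medskip\noindent\emph{Case 3: $F$ contains $\OV$ but none of $\TO,\IT,\II$.}
Take tuples $u^+,u^-$, the \emph{literals} of $u\in V$, with the following \emph{light} cells. The tuple $u^+$ has a private cell of area $1$, and $u^-$ has a private cell of area $\omega(u)+1$. Each edge $uv$ has a cell of area $\Omega+1$, owned by $u^+$ and $v^+$. Designate the private cell of $z^-$. Let $M$ be an integer larger than the total light area, counted once per owner.

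We also add \emph{heavy} cells of area $M$. Since all cells are apart from each other, two geometries that share a cell satisfy one of $\OV,\EQ,\CB,\CV$, and never $\IS$ or $\IC$. There are three subcases.
\begin{itemize}
\item[(i)] $\WI,\CB\notin F$, so proper containment is allowed. The literals of each vertex share one heavy cell. Put $h=2$.
\item[(ii)] $\WI\in F$, or $\CB,\EQ\in F$, so no cell may be shared. Use the same heavy cells, and put $h=1$.
\item[(iii)] $\CB\in F$ and $\WI,\EQ\notin F$, so exactly the equal geometries may share cells. Each literal has its own heavy cell. A new tuple $u^0$ owns the two heavy cells of $u$ and nothing else. Put $h=3$.
\end{itemize}
For $C\subseteq V$, put $\lambda(C)=(\Omega+1)|E|+|V|+\Omega-\omega(C)$.

\smallskip\noindent\emph{Claim 1. For every cover $C$, some repair has heavy area $hM|V|$ and light area $\lambda(C)$.}

Call $u^+$ true if $u\in C$ and $u^-$ true otherwise, and call the other literal false. In (i) and (ii), let the false literal yield to the true one by $\OV$. This reduces it to the heavy cell. In (ii), let it then yield again, by $\WI$ or $\CB$, and become empty. In (iii), let $u^0$ yield to the true literal by $\OV$. They share exactly half of $u^0$, so $u^0$ keeps the heavy cell of the false literal. Then let the false literal yield to $u^0$ by $\CV$, which makes the two equal. In all subcases, finish by letting $u^+$ yield to $v^+$ by $\OV$, once for each edge $uv$ inside $C$. Such a step removes just the cell of that edge. The result is consistent and has the stated areas.

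\smallskip\noindent\emph{Claim 2. Every repair has heavy area at most $hM|V|$. If equality holds, no light cell has two owners, and each vertex has a literal without light cells.}

The bound is clear in (i) and (ii). In (iii), if $u^0$ keeps both its cells, neither literal can equal it, so both lose their heavy cells. Hence $u$ contributes at most $3M$. Equality requires both literals to keep their heavy cells and $u^0$ to keep one. One literal then equals $u^0$ and has no light cell.

No cell is shared in (ii). In (i) and (iii), equality means that every literal keeps its heavy cell. Two literals that shared a light cell would then overlap, which is forbidden.

It remains to find a literal without light cells in (i) and (ii). While both literals of $u$ own the heavy cell and each owns a light cell, they overlap. So some step ends this state, and in that step a literal $p$ of $u$ yields to a tuple $q$. If $q$ is the other literal, the step is by $\OV$ and reduces $p$ to the heavy cell. Otherwise $q$ does not own that cell, which is more than half of $p$. The step is then a plain subtraction, and $p$ keeps the heavy cell. Either way, the state ends because $p$ is left without light cells. This proves Claim 2.

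\smallskip
Heavy areas are multiples of $M$. By Claim 1 and the choice of $M$, every minimal repair attains equality in Claim 2. For such a repair, let $C=\{u:u^-\text{ has no light cell}\}$, and let $j$ be the number of edges not covered by $C$. For $u\notin C$, the literal $u^+$ has no light cell. So the light area is at most $\lambda(C)-(\Omega+1)j$. By Claim 1 it is at least $\lambda(C^*)$. This forces $j=0$ and $C=C^*$. Thus $\IT(z^-,w_0)$ is certain if and only if $z\notin C^*$.
\end{proof}

\begin{remark}\label{re:it}
Under an internal $\IT$ constraint, the identity $\Con(Q,D,\Psi)=Q(D^*)$ itself fails for basic range queries. Apply Case 1 to a single edge $uv$ with $\omega(u)=\omega(v)$. Every minimal repair has $C=\{u\}$ or $C=\{v\}$, and both occur by symmetry. Take a window that meets $g_f$ in exactly the junctions of $u$ and $v$. It intersects every version of $f$, but not $g_f^*$. The argument in \cite{RBC} assumes that a geometry can lose all its conflicts in one minimal repair. With buffers, the lost area depends on which tuple yields, and this assumption no longer holds. \qed
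\end{remark}

\section{Conclusions}\label{se:concl}

For two-atom \emph{IIntersects} constraints, the core answers basic range queries for all choices of geometries exactly when the exclusion graph is chordal. It answers \emph{IIntersects} joins for all choices exactly when the graph is trivially perfect. On block instances, at most four geometric tests per atom answer any keyed conjunctive query. For plain \emph{IIntersects} constraints and for internal constraints, the lower bounds show that these algorithms cover every constraint set for which the corresponding query class is tractable, unless $\mathrm{P}=\mathrm{NP}$.

Several questions remain. We have not classified constraints between different relations with predicates other than \emph{IIntersects}, nor queries that project keys away. For \emph{Touches} and \emph{Intersects} constraints we prove no matching upper bound, which would require comparing areas bounded by circular arcs. Finally, our reductions use regions with many components, and it would be useful to know which lower bounds persist for convex polygons.

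\end{document}
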